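\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\sign}{sign}

\title{How Low Is the Rank of a Gradient?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the inner-layer gradient of a two-layer network can be approximated at low rank when the input covariance has a spike of size $n^{2\nu}$. Sonthalia, Murray and Mont\'ufar gave a rank-two approximation with normalized error $O(\|W\|n^{\nu-1/2})$, for $\mathcal C^2$ activations and weights $W$ independent of the data. We show that this is the first case of an expansion valid for every Lipschitz activation, including ReLU. For the usual activations, rank $O(\log^2n)$ removes all dependence of the error on $\nu$. With an isotropic bulk and random weights we prove matching lower bounds. For ReLU, the least rank that achieves error $O(n^{-1/2})$ is, up to one, an explicit staircase function of $\nu<1/2$. It is $\Theta(\log n\log\log n)$ at $\nu=1/2$, it is $\Theta(\log^2n)$ for $1/2<\nu<3/2$, and it is at most three for $\nu>3/2$. Finally, we show that the rank-two theorem fails for general data-dependent weights, but that a rank-three version holds along gradient descent with reused data.
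\end{abstract}

\section{Introduction}
A network learns features through its gradients, and the leading singular vectors of a gradient tell us which features one step can learn. For two-layer networks with isotropic inputs, the gradient at initialization is close to rank one \cite{ba22}. Sonthalia, Murray and Mont\'ufar \cite{smm} considered inputs with an ill-conditioned bulk and a spike of magnitude $n^\nu$. Their gradient approximation theorem identifies a rank-two matrix $S_1+S_{12}+S_2$ such that, with high probability,
\begin{equation}\label{eq:old}
\|G-S_1-S_{12}-S_2\|=O\bigl(\rho\|W\|n^{\nu-1/2}\bigr),\qquad
\|G-S_1-S_{12}\|=O\bigl(\rho\|W\|n^{2\nu-1/2}\bigr).
\end{equation}
Here $G$ is the gradient and $\rho$ is its natural scale, both defined in Section~\ref{sec:setup}. The theorem requires a $\mathcal C^2$ activation and weights independent of the data. Its error grows with the spike, and for $\nu\ge1/2$ the large-spike theorem of \cite{smm} leaves an error $O(\rho)$.

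We ask two questions: \emph{1) what is the smallest error that a low-rank approximation can achieve, and which rank does it need?} and \emph{2) what remains true once the weights depend on the data?} Our main finding is that the remainder in \eqref{eq:old} contains further spikes, and that the bulk beneath them does not grow with $\nu$. Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{An Expansion for All Lipschitz Activations:} Theorem~\ref{thm:exp} contains \eqref{eq:old} as its lowest order and needs no condition on the residues. For random weights and $\nu<1/2$, finitely many further terms reduce the error by a factor $n^\nu$ (Corollary~\ref{cor:exp}).
\item \textbf{Low Rank at Every Spike Size:} For the usual activations and arbitrary independent weights, rank $O(\log^2n)$ gives an error bound that does not involve $\nu$ (Theorem~\ref{thm:unif}).
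\item \textbf{Matching Lower Bounds:} For an isotropic bulk we find the order of the individual spikes, show that the error $\rho n^{-1/2}$ is optimal, and determine the rank needed to reach it (Theorems~\ref{thm:ladder} and~\ref{thm:large}, Proposition~\ref{prop:floor}).
\item \textbf{Data-Dependent Weights:} Independence cannot simply be dropped from \eqref{eq:old} (Proposition~\ref{prop:counter}). For the iterates of gradient descent, one more rank-one term recovers the rate $n^{\nu-1/2}$, up to explicit factors that depend on the length of training (Theorem~\ref{thm:train}).
\end{itemize}

\subsection{Related work}
\textbf{Spikes in gradients and features:} The closest work is \cite{smm}, whose model and notation we adopt. Young, Mont\'ufar and Sonthalia \cite{yms} build on its rank-two decomposition to expand the \emph{feature} matrix after one step, for $\nu<1/2$, refining \cite{mlhd}. Their operator-norm bounds concern polynomial truncations of the activation, or smooth activations when the bulk spectrum decays. Moniri and Hassani \cite{mh26} find several spikes in the second gradient step, for isotropic inputs, polynomial activations and step sizes below the maximal scale. Xu et al.\ \cite{xu} study low-rank dynamics for whitened data and small initialization. \emph{Here the object is the gradient on spiked data, the bounds are two-sided, and both ReLU and $\nu\ge1/2$ are covered.}

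\textbf{Nonlinear spiked matrices:} The emergence of Hadamard powers of a growing spike is known for matrices with independent noise entries \cite{gkkmz,mh24}, and discontinuous transformations of such matrices are studied in \cite{feldman}. Our results for $\nu<1/2$ rest on the same mechanism, with dependent noise. For $\nu\ge1/2$ no finite expansion in powers is accurate, and we use a different argument.

\textbf{Borrowed tools:} Conditioning on a spike coordinate also underlies \cite{cui}. We treat discontinuous derivatives with the Gaussian H\"older inequality of \cite{cdp}, which is applied to sums of signs in \cite{kawada}; see \cite{zv} for a related bound. Polynomial approximation on geometric grids is familiar from fast summation methods \cite{rokhlin}, and the Mellin diagonalization of product kernels is classical \cite{mp}. Our comparison of sampled kernels with integral operators follows \cite{rbd}. Decoupling neurons by freezing their interaction is the idea behind mean-field analyses such as \cite{mmn}.

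\section{Setup and Assumptions}\label{sec:setup}
There are $n$ samples, $d$ input dimensions and $m$ neurons. We write $\|\cdot\|$ for the Euclidean or operator norm, $s_k(\cdot)$ for the $k$-th largest singular value, $\circ$ for the entrywise product, and $D_v$ for the diagonal matrix with diagonal $v$. Throughout, $\xi\sim N(0,1)$. Assumptions~\ref{as:scale}--\ref{as:act} are always in force.

\begin{assumption}[Proportional scaling]\label{as:scale}
As $d\to\infty$, $n/d\to\psi_1\in(0,1)$ and $m/d\to\psi_2\in(0,\infty)$.
\end{assumption}

\textbf{Data:} The inputs $x_i$ are the rows of $X\in\R^{n\times d}$.
\begin{assumption}[Inputs]
Let $\nu,\alpha\ge0$ and $\zeta=n^\nu$, and fix a unit vector $q$. Then $X=X_B+\zeta zq^T$, where $z\sim N(0,I_n)$ is independent of $X_B$, the rows of $X_B$ are i.i.d.\ $N(0,\hat\Sigma)$, and $\lambda_k(\hat\Sigma)=k^{-\alpha}$.
\end{assumption}

\textbf{Network:} The network is $f(x)=\gamma_ma^T\sigma(Wx)$.
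\begin{assumption}[Parameters]
The scale $\gamma_m>0$ is arbitrary and $a\in\{\pm1\}^m$. The rows $w_j$ of $W\in\R^{m\times d}$ are unit vectors. During training this is required only at initialization.
\end{assumption}
We call $W$ \emph{independent} if it is independent of $(X_B,z)$, and \emph{spherical} if in addition its rows are i.i.d.\ uniform on the sphere.

\begin{assumption}[Activation]\label{as:act}
The function $\sigma$ is $L$-Lipschitz, and $\sigma'$ is a Borel version of its derivative with $|\sigma'|\le L$.
\end{assumption}
We say that $\sigma$ is $\mathcal C^{1,1}$ if $\sigma'$ is also $L$-Lipschitz, as assumed in \cite{smm}. We call $\sigma$ \emph{standard} if two conditions hold. First, $\sigma'$ extends from $\R\setminus\{0\}$ to a bounded holomorphic function on
\[
\cS=\{t\in\mathbb C\setminus\{0\}:\ |\arg t|<\pi/8\ \text{ or }\ |\arg(-t)|<\pi/8\}.
\]
Second, $|\sigma'(\pm t)-\sigma'_\pm|\le Ce^{-ct}$ for $t>0$ and some numbers $\sigma'_\pm$. ReLU, ELU, Sigmoid, Tanh, Softplus and Swish are all standard (Appendix~\ref{app:as}).

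\textbf{Gradient:} For a loss $\frac1n\sum_i\ell(f(x_i),y_i)$, the \emph{residue} $r$ has entries $r_i=\partial_1\ell(f(x_i),y_i)$. The gradient with respect to $W^T$ and its scale are
\begin{equation}\label{eq:G}
G=\frac{\gamma_m}{n}X^TD_rFD_a,\quad\text{where } F=\sigma'(XW^T),\qquad\qquad \rho=\sqrt m\,\gamma_m\|r\|_\infty .
\end{equation}
Our general upper bounds hold for all $r$ at once. The two-sided results use one more assumption.

\begin{assumption}[Nondegenerate model]\label{as:low}
We have $\alpha=0$, $W$ is spherical, and $\sigma$ is not affine. Conditionally on $(X_B,z,W,a)$, the $r_i$ are independent, with $|r_i|\le1/c_0$ and $\Pr(|r_i|\ge c_0)\ge c_0$ for a constant $c_0>0$.
\end{assumption}
The residue condition holds for the logistic and hinge losses with noisy labels, at any scale $\gamma_m$. Appendix~\ref{app:as} also discusses the squared loss.

We write $A\lesssim B$ if $A\le CB$ with probability $1-o(1)$ (w.h.p.), and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $\sigma,\psi_1,\psi_2$ and on indices declared fixed. Under Assumption~\ref{as:low} they may also depend on $c_0$ and $\nu$.

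\section{One Data Spike Creates Many Gradient Spikes}
Given $z_i$, the preactivation $w_j^Tx_i$ is Gaussian with mean $b_jz_i$ and variance $\tau_j^2$, where
\[
b_j=\zeta w_j^Tq,\qquad \tau_j^2=w_j^T\hat\Sigma w_j .
\]
Put $g_\tau(t)=\E\,\sigma'(t+\tau\xi)$ and $g=g_1$. Let $H_k$ be the orthonormal Hermite polynomials and define $v_k\in\R^m$ by $(v_k)_j=\E[H_k(\xi)g_{\tau_j}(b_j\xi)]$. Then $v_0$ is the mean derivative $\mu=\E_x\sigma'(Wx)$. We use the following matrices of rank at most one:
\begin{align*}
\textbf{Hermite spikes:}\quad&T_k=\frac{\gamma_m}{n}X_B^T\bigl(r\circ H_k(z)\bigr)(a\circ v_k)^T,\\
\textbf{Data spikes:}\quad&S_{12}=\frac{\gamma_m\zeta}{n}(z^Tr)\,q(a\circ\mu)^T,\qquad
S_2=\frac{\gamma_m\zeta}{n}qz^TD_r(F-\one\mu^T)D_a .
\end{align*}
The matrices $S_1:=T_0$, $S_{12}$ and $S_2$ are those of \cite{smm}, and $S_{12}+S_2$ has rank at most one. Let $R=D_\tau^{-1}W\hat\Sigma W^TD_\tau^{-1}$ be the correlation matrix of the bulk preactivations, and set
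\[
\kappa=\begin{cases}L\|W\hat\Sigma^{1/2}\|&\text{if $\sigma$ is }\mathcal C^{1,1},\\ L\|R\|^{1/2}&\text{otherwise.}\end{cases}
\]
This number does not depend on the spike. It is at most $L\|W\|$ in the first case, and at most $Ld^{\alpha/2}\|W\|$ in the second, because $\tau_j^2\ge d^{-\alpha}$.

\subsection{Small-to-Moderate Spike ($\nu<1/2$): A Finite Ladder}

\begin{theorem}[Gradient expansion]\label{thm:exp}
Let $W$ be independent and let $\nu,\alpha\ge0$. Fix $K\ge0$ and define
\[
E_K=G-S_{12}-S_2-\sum_{k=0}^KT_k,\qquad
\delta_K^2=\frac1m\sum_{j=1}^m b_j^{2K+2}\,\|g_{\tau_j}^{(K+1)}\|_\infty^2 .
\]
Then, simultaneously for all $r\in\R^n$,
\[
\|E_K\|\lesssim\rho\,(\kappa n^{-1/2}+\delta_K),\qquad
\|S_2\|\lesssim\rho\,n^\nu(\kappa n^{-1/2}+\delta_0).
\]
\end{theorem}

\begin{corollary}\label{cor:exp}
Let $W$ be independent.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If $\sigma$ is $\mathcal C^{1,1}$, then $\|E_0\|+n^{-\nu}\|S_2\|\lesssim\rho\,(\|W\|n^{-1/2}+\|Wq\|n^{\nu-1/2})$.
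\item For every Lipschitz $\sigma$, the bound in (a) holds with an extra factor $d^{\alpha/2}$.
\item Let $W$ be spherical. If $\alpha=0$, or if $\sigma$ has bounded derivatives of every positive order, then $\|E_K\|\lesssim\rho\,(n^{-1/2}+n^{(K+1)(\nu-1/2)})$.
\end{enumerate}
\end{corollary}

Part (a) implies both bounds in \eqref{eq:old}, and (b) extends them to ReLU, with no loss when $\alpha=0$. For $\nu<1/2$, taking $K+1=\lceil1/(1-2\nu)\rceil$ in (c) gives error $O(\rho n^{-1/2})$ at bounded rank.

The separation of $S_1$ from the remainder improves by the same factor. Suppose, as in \cite{smm}, that $\min_j|\mu_j|\gtrsim1$ and $\|r\|\gtrsim\sqrt n\|r\|_\infty/\log n$. Since $s_n(X_B)\gtrsim\sqrt n\,d^{-\alpha/2}$, we have $\|S_1\|\gtrsim\rho d^{-\alpha/2}/\log n$. With the above $K$, part (c) gives $\|S_1\|/\|E_K\|=\Omega(n^{(1-\alpha)/2}/\log n)$. The exponent for $\|S_1\|/\|E_0\|$ in \cite{smm} is $(1-\alpha)/2-\nu$.

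We next show that the additional spikes are present in the spectrum. Let $P=I-qq^T$. Since $G-PG$ has rank at most one,
\begin{equation}\label{eq:inter}
s_{p+1}(G)\le s_p(PG)\le s_p(G).
\end{equation}
If $\sigma$ is not affine, then $g$ is entire, nonconstant and bounded on $\R$. Hence infinitely many integers $k\ge0$ satisfy $g^{(k)}(0)\ne0$. List them as $k_1<k_2<\cdots$.

\begin{theorem}[Size of every spike]\label{thm:ladder}
Suppose Assumption~\ref{as:low} holds and $\nu<1/2$. For each fixed $p\ge1$,
\[
s_p(PG)\asymp\rho\,n^{-\min\{k_p(1/2-\nu),\,1/2\}} .
\]
If moreover $g(0)\ne0$ and $|z^Tr|\gtrsim n$, then $s_p(G)$ has the same order for each fixed $p\ge2$.
\end{theorem}

\begin{proposition}[Size of the bulk]\label{prop:floor}
Suppose Assumption~\ref{as:low} holds and $\nu<3/2$. There is $c>0$ such that $s_k(G)\ge s_k(PG)\gtrsim\rho n^{-1/2}$ for all $k\le c\min\{n,n^{3/2-\nu}\}$.
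\end{proposition}

Thus for $\nu<1/2$ no approximation of rank $o(n)$ has error $o(\rho n^{-1/2})$. The least rank with error $O(\rho n^{-1/2})$ is $K_\nu$ or $K_\nu+1$, where
\[
K_\nu=\#\{p:\ k_p(1-2\nu)<1\},
\]
and it is exactly $K_\nu$ in the second case of Theorem~\ref{thm:ladder}. For ReLU and Softplus the indices $k_p$ are $0,1,3,5,\dots$, so $K_\nu=1+\lceil\nu/(1-2\nu)\rceil$. In particular, at least three singular values separate from the bulk when $1/3<\nu<1/2$. For Sigmoid and Tanh the indices are $0,2,4,\dots$.

\subsection{Large Spike ($\nu\ge1/2$): Polylogarithmic Rank}
The number $K_\nu$ diverges as $\nu\uparrow1/2$. The required rank nevertheless stays small, however large the spike is and however the weights are aligned with it.

\begin{theorem}[Approximation at every spike size]\label{thm:unif}
Let $\sigma$ be standard, let $W$ be independent, and let $\epsilon\in(0,1/2]$, possibly depending on $n$. Then, simultaneously for all $r$,
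\[
\min_{\operatorname{rank}S\le C\log^2(1/\epsilon)}\|G-S\|\lesssim\rho\,(\kappa n^{-1/2}+\epsilon).
\]
The constants do not depend on $\epsilon,\nu,\alpha,q$ or $W$.
\end{theorem}

With $\epsilon=n^{-1/2}$ the rank is $O(\log^2n)$. The next theorem shows that this order cannot be lowered.

\begin{theorem}[Large-spike spectrum]\label{thm:large}
Suppose Assumption~\ref{as:low} holds and $\sigma$ is standard.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item If $1/2\le\nu<3/2$, then $s_p(PG)\asymp s_{p+1}(G)\asymp\rho\,n^{1/4-\nu/2}$ for each fixed $p\ge3$.
\item Let $\sigma$ be ReLU. Put $k_*=\log n\log\log n$ if $\nu=1/2$, and $k_*=\log^2n$ if $1/2<\nu<3/2$. There are $c,C>0$ such that
\[
s_{\lfloor ck_*\rfloor}(G)\gtrsim\rho\,n^{-1/2+c},\qquad s_{\lceil Ck_*\rceil}(G)\asymp\rho\,n^{-1/2}.
\]
\item If $\nu>3/2$, then $s_4(G)\lesssim\rho\,n^{-1/2}$.
\end{enumerate}
\end{theorem}

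For $1/2<\nu<3/2$, rank three therefore improves the large-spike error $O(\rho)$ of \cite{smm} to $O(\rho n^{1/4-\nu/2})$. No other bounded rank does better by more than a constant factor.

\begin{remark}[Weights aligned with the spike]\label{rem:aligned}
If $\sigma$ is also $\mathcal C^{1,1}$, Theorem~\ref{thm:unif} holds with $\kappa$ replaced by $L\|WP\|$. Some experiments in \cite{smm} add $n^{-1/4}\one q^T$ to spherical weights and normalize the rows. Then $\|W\|\asymp n^{1/4}$, so \eqref{eq:old} gives no decay for $\nu\ge1/4$. Since $\|WP\|\lesssim1$, we still obtain error $O(\rho n^{-1/2})$ at rank $O(\log^2n)$.
\end{remark}

\section{Effect of Training}
After one step the weights depend on the data. A bound on $\|W\|$ is then not enough for any statement like \eqref{eq:old}.

\begin{proposition}[Dependence can destroy low rank]\label{prop:counter}
Let $\alpha=0$, $\nu\ge0$ and $\sigma=\tanh$, and fix $k\ge2$. There is a data-dependent $W$ with unit rows and $\|W\|\lesssim1$ such that $s_k(G)\gtrsim\sqrt m\,\gamma_m\min_i|r_i|$.
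\end{proposition}

For the logistic loss with $\gamma_m=1/m$ we have $|f|\le1$, so this lower bound is of order $\rho$.

The weights produced by gradient descent behave better. Let $W_{t+1}=W_t-\eta_tG_t^T$ with $\eta_t\ge0$. Here $G_t$, $F_t$ and $\rho_t$ are given by \eqref{eq:G} with weights $W_t$ and residue $r_t$. We allow \emph{any} sequence of residues, which covers all losses, labels and minibatch schedules. Let $\one_\pm$ be the indicator vector of $\{j:a_j=\pm1\}$, and put
\[
S_t^q=\frac{\gamma_m\zeta}{n}qz^TD_{r_t}F_tD_a,\qquad
A_t=\prod_{s<t}\Bigl(1+L\eta_s\gamma_m\|r_s\|_\infty\frac{\|X\|^2}{n}\Bigr).
\]
The matrix $S_t^q$ is $S_{12}+S_2$ evaluated at step $t$.

\begin{theorem}[Gradient approximation during training]\label{thm:train}
Let $\sigma$ be $\mathcal C^{1,1}$, let $a$ be fixed and let $W_0$ be spherical. With probability $1-o(1)$ the following holds for all step sizes, all residues and all $t\le n$. There are $\mu_t^\pm\in[-L,L]^n$ such that the matrices $S_t^\pm=\pm\frac{\gamma_m}{n}X_B^T(r_t\circ\mu_t^\pm)\one_\pm^T$ satisfy
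\[
\|G_t-S_t^q-S_t^+-S_t^-\|\le C\rho_tA_t\,n^{\nu-1/2}\sqrt{1+t\log n}.
\]
If in addition $\nu\le1/2$, $\sigma'>0$, $A_t=O(1)$ and $\|r_t\|=\Omega(\sqrt n\|r_t\|_\infty)$, then $\|S_t^++S_t^-\|=\Omega(\rho_tn^{-\alpha/2})$.
\end{theorem}

The residue spike thus splits into one term for each sign of the outer weights. Since $\|X\|^2\lesssim n^{1+2\nu}$, we have $A_t=O(1)$ while $\gamma_m\sum_{s<t}\eta_s\|r_s\|_\infty=O(n^{-2\nu})$. This reaches the maximal-update scale of \cite{yms}. For $\nu=0$, bounded residues and the large step size $\eta_s=\gamma_m^{-1}$, we have $A_t\le C^t$. The error is then $O(\rho_tn^{-1/4})$ for $c\log n$ steps.

\section{Conclusion}
The growth of the error in \eqref{eq:old} with $\nu$ comes from a small number of directions. Once they are removed, the bound on the remainder does not depend on the spike.
\begin{tcolorbox}[colback=gray!7,colframe=gray!50,title={How many spikes does a ReLU gradient have? (Under Assumption~\ref{as:low})}]
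\centering
\begin{tabular}{ll}
Spike size&Least rank with error $O(\rho n^{-1/2})$\\\midrule
$0\le\nu<1/2$&$K_\nu$ or $K_\nu+1$, where $K_\nu=1+\lceil\nu/(1-2\nu)\rceil$\\
$\nu=1/2$&$\Theta(\log n\log\log n)$\\
$1/2<\nu<3/2$&$\Theta(\log^2n)$\\
$\nu>3/2$&at most $3$
\end{tabular}
\end{tcolorbox}
Our general upper bounds allow an ill-conditioned bulk, but the matching lower bounds are proved only for $\alpha=0$ and omit the boundary $\nu=3/2$. The training theorem does not cover ReLU or weight normalization, and we do not claim that its dependence on $t$ is optimal.

\appendix
\section{Proofs}
\textbf{Notation and standard facts.} A random vector $Y$ is \emph{$\kappa$-subgaussian} if $\E e^{\langle v,Y\rangle}\le e^{\kappa^2\|v\|^2/2}$ for all $v$. We use three published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt]
\item All $n$ singular values of a standard Gaussian matrix of size $n\times d$ or $n\times(d-1)$ are $\asymp\sqrt n$ \cite[Cor.~5.35]{v10}. Hence $\|X_B\|\lesssim\sqrt n$ and $s_n(X_B)\gtrsim\sqrt n\,d^{-\alpha/2}$. Since $\|z\|\lesssim\sqrt n$, also $\|X\|\lesssim n^{\nu+1/2}$.
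\item After centering, a $\Lambda$-Lipschitz image of a standard Gaussian vector is $\Lambda$-subgaussian \cite[Thm.~5.5]{blm}. For a uniform point of $\mathbb S^{d-1}$ it is $C\Lambda/\sqrt d$-subgaussian \cite[Thm.~5.1.4]{v18}.
\item Let $(\xi_j)$ be a centered Gaussian vector with unit variances and covariance $R\preceq pI$. Then $\E\prod_j\phi_j(\xi_j)\le\prod_j(\E\phi_j(\xi_j)^p)^{1/p}$ for measurable $\phi_j\ge0$ \cite[Thm.~1(i)]{cdp}.
\end{enumerate}
The helper lemmas are proved in Appendix~\ref{app:help}.

\subsection{Gradient Decomposition}
For $A\in\R^{n\times m}$ put $\cB(A)=\frac{\gamma_m}{n}X_B^TD_rAD_a$. This linear map does not increase rank. By \eqref{eq:G} and (F1), simultaneously for all $A$ and $r$,
\begin{equation}\label{eq:B}
G=S_{12}+S_2+\cB(F),\qquad\|\cB(A)\|\lesssim\rho\|A\|/n .
\end{equation}
For independent $W$ we center $F$ conditionally on $(z,W)$:
\[
F=M+N,\qquad M_{ij}=g_{\tau_j}(b_jz_i).
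\]
Lemmas~\ref{lem:net} and~\ref{lem:sub} give
\begin{equation}\label{eq:N}
\|N\|\lesssim\kappa\sqrt n .
\end{equation}
For spherical $W$, (F2) and Lemma~\ref{lem:net} give $\|W\|\lesssim1$. In this case we write
\[
b_j=\theta u_j,\qquad u_j=\sqrt d\,w_j^Tq,\qquad\theta=\zeta/\sqrt d\asymp n^{\nu-1/2}.
\]
The $u_j$ are i.i.d.\ with density $c_d(1-u^2/d)_+^{(d-3)/2}$, where $c_d\to(2\pi)^{-1/2}$. Their moments converge to those of $\xi$. By Chebyshev's inequality, so do their empirical moments, in probability.

\subsection{Upper Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Condition on $W$. Let $\Pi$ be the orthogonal projection of Gaussian $L^2$ onto polynomials of degree at most $K$. It is bounded on $L^4$, because $\|\Pi\phi\|_{L^4}\le\|\phi\|_{L^2}\sum_{k\le K}\|H_k\|_{L^4}$.

Let $e_j$ be the image of $t\mapsto g_{\tau_j}(b_jt)$ under $I-\Pi$. Subtracting the Taylor polynomial of degree $K$ at zero before applying $I-\Pi$ does not change $e_j$. Taylor's theorem therefore gives
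\[
\|e_j\|_{L^4}\le C|b_j|^{K+1}\|g_{\tau_j}^{(K+1)}\|_\infty .
\]
The variables $Y_i=\sum_je_j(z_i)^2$ are i.i.d., and $\|Y_i\|_{L^2}\le Cm\delta_K^2$ by Minkowski's inequality. By Chebyshev's inequality, with probability at least $1-1/n$,
\[
\Bigl\|M-\sum_{k\le K}H_k(z)v_k^T\Bigr\|_F^2=\sum_iY_i\le2Cnm\delta_K^2 .
\]
Together with \eqref{eq:N}, this gives $\|F-\sum_{k\le K}H_k(z)v_k^T\|\lesssim\kappa\sqrt n+n\delta_K$. Since $T_k=\cB(H_k(z)v_k^T)$, the first claim follows from \eqref{eq:B}. For the second, use the case $K=0$ in
$\|S_2\|\le\frac{\gamma_m\zeta}{n}\|z\|\|r\|_\infty\|F-\one\mu^T\|$.
None of the events used involves $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
We have $\delta_0\le\zeta\|Wq\|m^{-1/2}\max_j\|g_{\tau_j}'\|_\infty$. The maximum is at most $L$ in (a), and at most $Ld^{\alpha/2}$ in (b) by Lemma~\ref{lem:smooth}. Combine this with the bounds on $\kappa$.

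In (c), $\kappa\lesssim1$. Moreover $\|g_{\tau_j}^{(K+1)}\|_\infty\le C$, either by Lemma~\ref{lem:smooth} with $\tau_j=1$ or by differentiating $\sigma'$ under the expectation. Hence $\delta_K^2\le C\theta^{2K+2}\frac1m\sum_ju_j^{2K+2}\lesssim\theta^{2K+2}$.
\end{proof}

\begin{lemma}[Piecewise polynomial approximation]\label{lem:poly}
Let $\sigma$ be standard, $0<t_0<t_1$ and $\epsilon\in(0,1/2]$. The submatrix of $M$ formed by the rows with $t_0\le|z_i|\le t_1$ is entrywise within $C\epsilon$ of a matrix of rank at most $C\log(1/\epsilon)\log(2t_1/t_0)$.
\end{lemma}
\begin{proof}
Cover the range of $z_i$ by $O(\log(2t_1/t_0))$ intervals $\pm[t,9t/8]$. The disc of radius $t/4$ about $\pm t$ lies in $\cS$, and $\cS$ is invariant under multiplication by nonzero reals. By Lemma~\ref{lem:smooth}, each function $g_{\tau_j}(b_j\,\cdot)$ is bounded by $C$ on this disc. If $b_j=0$, the function is constant and the same bound holds.

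Let $p=\lceil\log_2(1/\epsilon)\rceil$. By Cauchy's estimates, the Taylor polynomial of degree $p-1$ at $\pm t$ has error at most $C\sum_{l\ge p}2^{-l}\le2C\epsilon$ on the interval. The approximating rows belonging to one interval are linear combinations of $p$ coefficient vectors in $\R^m$, so they have rank at most $p$. Sum over the intervals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif} and Remark~\ref{rem:aligned}]
Apply Lemma~\ref{lem:poly} with $t_0=\epsilon^4/4$ and $t_1=2\epsilon^{-2}$. Each $|z_i|$ falls outside $[t_0,t_1]$ with probability at most $\epsilon^4/2$. By Chebyshev's inequality, at most $n\epsilon^2$ of them do so, with probability at least $1-2/n$. Approximate those rows by zero. This gives $\tilde M$ of rank $O(\log^2(1/\epsilon))$ with $\|M-\tilde M\|_F\le C\epsilon\sqrt{nm}$. Take $S=S_{12}+S_2+\cB(\tilde M)$ and use \eqref{eq:B} and \eqref{eq:N}.

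For the remark, let $\tilde z_i$ be $q^Tx_i$ normalized to unit variance. Gaussian regression gives $x_i=\tilde z_iv+\tilde x_i$, where $v$ is deterministic and $\tilde x_i$ is independent of $\tilde z_i$ and orthogonal to $q$. Since $Px_i=\tilde z_iPv+\tilde x_i$, the covariance of $\tilde x_i$ is at most $P\hat\Sigma P\preceq P$. Now center $F$ conditionally on $(\tilde z,W)$. By (F2), the centered rows are $L\|WP\|$-subgaussian. The conditional mean has the same form as $M$, with other values of $b_j$ and $\tau_j\ge0$, where $g_0=\sigma'$. The approximation above did not depend on these values, so it applies again.
\end{proof}

\subsection{Matching Bounds}
In this subsection Assumption~\ref{as:low} holds. Thus $M_{ij}=g(\theta z_iu_j)$ and $\|N\|\lesssim\sqrt n$.

\begin{lemma}[Reduction to $F$]\label{lem:red}
There is a random set $I\subset[n]$, independent of $(X_B,z,W)$ and with $|I|\asymp n$, such that, simultaneously for all $k$,
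\[
\rho\,s_k(F_I)/n\lesssim s_k(PG)\lesssim\rho\,s_k(F)/n .
\]
Here $F_I$ consists of the rows of $F$ indexed by $I$.
\end{lemma}
\begin{proof}
We have $PG=\frac{\gamma_m}{n}PX_B^TD_rFD_a$. By (F1), all $n$ singular values of $PX_B^T$ are $\asymp\sqrt n$. Hence, for every $W$ and $r$,
\begin{equation}\label{eq:PG}
s_k(PG)\asymp\gamma_mn^{-1/2}s_k(D_rF).
\end{equation}
This gives the upper bound.

Let $\pi_i\ge c_0$ be the conditional probability that $|r_i|\ge c_0$. Put $i$ in $I$ if this event occurs and an independent coin with success probability $c_0/\pi_i$ succeeds. Conditionally on $(X_B,z,W,a)$, the memberships are i.i.d.\ Bernoulli$(c_0)$. So $I$ is independent of these variables and $|I|\asymp n$. Finally, $s_k(D_rF)\ge c_0s_k(F_I)$ and $\sqrt m\gamma_m\ge c_0\rho$.
\end{proof}

Given $I$, the matrix $F_I$ follows the same model as $F$, with the same $\theta$ and with $|I|$ rows. The arguments below use only that the number of rows is of order $d$. We therefore write the lower bounds for $F$.

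\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Let $V(t)=\operatorname{Var}\sigma'(t+\xi)$. Then $V(0)>0$, since $\sigma$ is not affine. Both $g$ and $V$ are Lipschitz, by Lemma~\ref{lem:smooth} applied to $\sigma'$ and $(\sigma')^2$. For a small constant $\epsilon>0$, let
\[
J=\{i:|z_i|\le\epsilon/\max(1,\theta)\},\qquad n'=|J|\asymp\min\{n,n^{3/2-\nu}\}\to\infty .
\]
Condition on $(z,W)$, with $\sum_ju_j^2\le2m$. Then $\|M_J-g(0)\one\one^T\|_F\le C\epsilon\sqrt{n'm}$.

For $i\in J$, the normalized squared row norms $\|N_i\|^2/m$ are independent and bounded by $4L^2$. Their means are $\frac1m\sum_jV(\theta z_iu_j)\ge V(0)-C\epsilon$. For small $\epsilon$, Hoeffding's inequality gives $\|N_J\|_F^2\ge V(0)n'm/2$ w.h.p. Also $\|N_J\|^2\le\|N\|^2\le Cm$ w.h.p.

Let $A$ be a best approximation of $F_J$ of rank $k-1$. The matrix $A-g(0)\one\one^T$ has rank at most $k$. By the Eckart--Young theorem, its squared Frobenius distance from $N_J$ is at least $\|N_J\|_F^2-k\|N_J\|^2$. Therefore
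\[
\sqrt{n'}\,s_k(F_J)\ge\|F_J-A\|_F\ge\bigl(V(0)n'm/2-Ckm\bigr)^{1/2}-C\epsilon\sqrt{n'm}.
\]
For small $\epsilon$ and $k\le cn'$, this gives $s_k(F)\gtrsim\sqrt m$. Apply Lemma~\ref{lem:red}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Here $\theta\to0$. Define $M^{(0)}=0$ and
\[
M^{(p)}=\sum_{l\le p}\frac{g^{(k_l)}(0)}{k_l!}\,\theta^{k_l}z^{\circ k_l}(u^{\circ k_l})^T .
\]
By Taylor's theorem and Lemma~\ref{lem:smooth}, $|(M-M^{(p)})_{ij}|\le C|\theta z_iu_j|^{k_{p+1}}$. Summing squares and adding $N$ gives
\begin{equation}\label{eq:taylor}
\|F-M^{(p)}\|\lesssim n\theta^{k_{p+1}}+\sqrt n .
\end{equation}

\textbf{Upper bound.} The rank of $M^{(p-1)}$ is less than $p$, so $s_p(F)\lesssim n\theta^{k_p}+\sqrt n$.

\textbf{Lower bound.} The Gram matrices of $(z^{\circ k_l}/\sqrt n)_{l\le p}$ and $(u^{\circ k_l}/\sqrt m)_{l\le p}$ converge in probability to $(\E\xi^{k_l+k_{l'}})_{l,l'}$. This matrix is positive definite, because distinct monomials are linearly independent. Hence $s_p(M^{(p)})\gtrsim n\theta^{k_p}$.

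If $k_p(1/2-\nu)<1/2$, the right side of \eqref{eq:taylor} is $o(n\theta^{k_p})$, and Weyl's inequality gives $s_p(F)\gtrsim n\theta^{k_p}$. Lemma~\ref{lem:red} transfers both bounds to $PG$. If $k_p(1/2-\nu)\ge1/2$, the lower bound is Proposition~\ref{prop:floor}.

\textbf{Aligned residues.} Suppose $g(0)\ne0$, $|z^Tr|\gtrsim n$ and $p\ge2$. Set
\[
Z=F-M^{(p-1)},\qquad Z'=Z-\one\,\frac{(z\circ r)^TZ}{z^Tr}.
\]
Then $\|Z'\|\lesssim\|Z\|$ and $z^TD_rZ'=0$, so $X^TD_rZ'=X_B^TD_rZ'$. Because $k_1=0$, all columns of $F-Z'$ lie in the span of $z^{\circ k_1},\dots,z^{\circ k_{p-1}}$. Thus $G-\cB(Z')$ has rank less than $p$, and $s_p(G)\lesssim\rho\|Z\|/n$. Now use \eqref{eq:taylor} for the upper bound and \eqref{eq:inter} for the lower bound.
\end{proof}

We turn to $\nu\ge1/2$, where $\theta$ is bounded below, and to standard $\sigma$. Define $\chi(t)=g(t)-\sigma'_\pm$ for $\pm t>0$. Splitting the expectation that defines $g(t)$ at $|\xi|=|t|/2$ shows that $|\chi(t)|\le Ce^{-c|t|}$. Almost surely $M=M^\infty+Y$, where
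\[
M^\infty=\frac{\sigma'_++\sigma'_-}{2}\one\one^T+\frac{\sigma'_+-\sigma'_-}{2}\sign(z)\sign(u)^T,\qquad Y_{ij}=\chi(\theta z_iu_j).
\]
The densities of $z_1$ and $u_1$ are bounded, so
\begin{equation}\label{eq:mom}
\E Y_{11}^2+\E Y_{11}^4\le C\,\E\min\{1,(\theta|u_1|)^{-1}\}\le C\theta^{-1}\log(2+\theta).
\end{equation}
Let $\cT$ be the integral operator with kernel $\chi(\theta zu)$ from $L^2$ of the law of $u_1$ to $L^2$ of the law of $z_1$. Its singular values are controlled by the Mellin transform
\[
\cM(\omega)=\int_0^\infty\chi(t)\,t^{-1/2-i\omega}\,dt .
\]

\begin{lemma}[Spectrum of the product kernel]\label{lem:mellin}
We have $\|\cT\|\le C\theta^{-1/2}$. Suppose $|\cM|\ge\delta$ on $[\omega_0-\omega_1,\omega_0+\omega_1]$. Let $1\le B\le\sqrt{d/2}$ satisfy $\lambda:=\theta B^2>1$. Then, for $1\le k\le\omega_1\log\lambda/(4\pi)$,
\[
s_k(\cT)\ge c\,e^{-B^2}\theta^{-1/2}\Bigl(\frac\delta2-\int_{\sqrt\lambda}^\infty|\chi(t)|\,t^{-1/2}dt\Bigr).
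\]
\end{lemma}
\begin{proof}
\textbf{Change of variables.} Consider the kernel $\chi(\theta zu)$ on $L^2(0,\infty)$ with Lebesgue measure. Put $\Lambda=\log\lambda$ and $\chi_*(v)=e^{v/2}\chi(e^v)$. The Fourier transform of $\chi_*$ is $\cM$. The unitary map $\phi\mapsto(Be^x)^{1/2}\phi(Be^x)$ onto $L^2(\R)$ turns the kernel into
\[
\theta^{-1/2}\chi_*(x+y+\Lambda).
\]
By Young's inequality, this operator has norm at most $\theta^{-1/2}\|\chi_*\|_{L^1}$. The other three quadrants are treated in the same way. Since the densities are bounded, $\|\cT\|\le C\theta^{-1/2}$.

\textbf{Lower bound.} On $[0,B]$ both densities are at least $ce^{-B^2}$. Hence $s_k(\cT)$ is at least $ce^{-B^2}\theta^{-1/2}$ times the $k$-th singular value of the kernel $\chi_*(x+y+\Lambda)$ restricted to $x,y<0$.

Let $\phi_0$ be a linear combination of $\sin(2\pi lx/\Lambda)$, $1\le l\le k$, on $[-\Lambda/2,0]$, extended by zero. These functions form a $k$-dimensional space and satisfy
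\[
\|\phi_0'\|_{L^2}\le\frac{2\pi k}{\Lambda}\|\phi_0\|_{L^2}\le\frac{\omega_1}{2}\|\phi_0\|_{L^2}.
\]
By Plancherel's theorem, at least three quarters of the mass of $|\hat\phi_0|^2$ lies in $[-\omega_1,\omega_1]$. Define
\[
\phi_1(y)=\int\chi_*(x+y+\Lambda)\,e^{-i\omega_0x}\phi_0(x)\,dx .
\]
Then $|\hat\phi_1(\omega)|=|\cM(\omega)|\,|\hat\phi_0(\omega_0-\omega)|$, so $\|\phi_1\|_{L^2(\R)}\ge\frac\delta2\|\phi_0\|_{L^2}$.

For $y>0$ the argument of $\chi_*$ exceeds $\Lambda/2$. Young's inequality therefore gives
\[
\|\phi_1\|_{L^2(0,\infty)}\le\|\phi_0\|_{L^2}\int_{\Lambda/2}^\infty|\chi_*(v)|\,dv=\|\phi_0\|_{L^2}\int_{\sqrt\lambda}^\infty|\chi(t)|t^{-1/2}dt .
\]
Subtracting bounds $\|\phi_1\|_{L^2(-\infty,0)}$ from below. The min--max principle finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
For $1/2\le\nu<3/2$ put $\Delta=(3/2-\nu)/8>0$, so that $n^{-1/2}\asymp\theta^{-1/2}n^{-4\Delta}$. By Lemma~\ref{lem:sample}, \eqref{eq:mom} and Markov's inequality, w.h.p.
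\[
\sup_k\Bigl|\frac{s_k(Y)^2}{nm}-s_k(\cT)^2\Bigr|\le\frac{\log n}{\sqrt{n\theta}}\le\theta^{-1}n^{-2\Delta}.
\]
Since $F-M^\infty=Y+N$ and $\|N\|\lesssim\sqrt n$, it follows that w.h.p.
\begin{equation}\label{eq:transfer}
\sup_k\Bigl|\frac{s_k(F-M^\infty)}{\sqrt{nm}}-s_k(\cT)\Bigr|\le2\theta^{-1/2}n^{-\Delta}.
\end{equation}
As $M^\infty$ has rank at most two, $s_3(F)\le\|F-M^\infty\|$ and $s_k(F)\ge s_{k+2}(F-M^\infty)$.

\textbf{Part (a).} The norm bound in Lemma~\ref{lem:mellin} and \eqref{eq:transfer} give $s_3(F)\lesssim n\theta^{-1/2}$.

Because $g$ is entire and nonconstant, $\chi$ does not vanish identically on $(0,\infty)$. Hence the continuous function $|\cM|$ is at least some $\delta>0$ on some interval. Given $p$, choose a constant $B$ so large that $k=p+2$ is allowed in Lemma~\ref{lem:mellin} and the tail integral is at most $\delta/4$. Then $s_{p+2}(\cT)\ge c\theta^{-1/2}$, so $s_p(F)\gtrsim n\theta^{-1/2}$. Conclude with Lemma~\ref{lem:red} and \eqref{eq:inter}.

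\textbf{Part (b), first bound.} For ReLU, $\chi(t)=-\Pr(\xi>t)$ when $t>0$. Integration by parts gives
\[
\cM(\omega)=-\frac{2^{s/2}\,\Gamma((s+1)/2)}{2\sqrt\pi\,s},\qquad s=\tfrac12-i\omega .
\]
This has no zeros. By Stirling's formula, its modulus is of order $|\omega|^{-3/4}e^{-\pi|\omega|/4}$ at infinity. Thus $|\cM(\omega)|\ge ce^{-|\omega|}$ for all real $\omega$.

For a small constant $\epsilon>0$, apply Lemma~\ref{lem:mellin} with
\[
\omega_0=0,\qquad\omega_1=\epsilon\log n,\qquad\delta=cn^{-\epsilon},\qquad B^2=\max\{1,4\epsilon\theta^{-1}\log n\}.
\]
Then $\lambda=\max\{\theta,4\epsilon\log n\}$, so $\omega_1\log\lambda\asymp k_*$. The tail integral is at most $e^{-\lambda/2}\le n^{-2\epsilon}$. Also $e^{-B^2}\ge e^{-1}n^{-C_1\epsilon}$, with $C_1$ independent of $\epsilon$.

Choose $\epsilon$ so that $(C_1+1)\epsilon=\Delta/2$. Then $s_{k+2}(\cT)\ge c\theta^{-1/2}n^{-\Delta/2}$ for $k\le ck_*$, which dominates the error in \eqref{eq:transfer}. Hence $s_k(F)/n\gtrsim n^{-1/2+7\Delta/2}$ for these $k$. Apply Lemma~\ref{lem:red} and \eqref{eq:inter}.

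\textbf{Part (b), second bound.} The lower estimate is Proposition~\ref{prop:floor}. For $\nu>1/2$, the upper estimate is Theorem~\ref{thm:unif} with $\epsilon=n^{-1/2}$.

For $\nu=1/2$, w.h.p.\ all $|z_i|$ and $|b_j|$ are at most $\log n$. Apply Lemma~\ref{lem:poly} with $t_0=1/\log n$, $t_1=\log n$ and $\epsilon=n^{-1/2}$. In the remaining rows $|b_jz_i|\le1$. Since $g$ is entire, its Taylor polynomial of degree $O(\log n)$ has error at most $n^{-1/2}$ on $[-1,1]$. So $M$ is entrywise within $Cn^{-1/2}$ of a matrix of rank $O(k_*)$. Finish with \eqref{eq:B} and \eqref{eq:N}.

\textbf{Part (c).} For $\nu>3/2$, \eqref{eq:mom} gives $\E\|Y\|_F^2=o(n)$. Hence $\|F-M^\infty\|\lesssim\sqrt n$. By \eqref{eq:B}, the matrix $S_{12}+S_2+\cB(M^\infty)$, of rank at most three, has the required error.
\end{proof}

\subsection{Training Proofs}
\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Split the samples into $I_1,\dots,I_k$ and the neurons into $J_1,\dots,J_k$, as evenly as possible. Given $X$, draw the rows of $W$ independently, with $w_j$ uniform on the unit sphere of $\{q,x_i:i\in I_l\}^\perp$ when $j\in J_l$. These subspaces have dimension at least $d-n-1\ge cd$. By (F2) and Lemma~\ref{lem:net}, $\|W\|\lesssim1$.

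On the block $I_l\times J_l$, every entry of $F$ equals $\sigma'(0)=1$. For $l'\ne l$, the samples in $I_{l'}$ are independent of the weights in $J_l$. Given these weights, the rows of the block $I_{l'}\times J_l$ are i.i.d., and each entry has mean $g(0)\in(0,1)$. By Hoeffding's inequality, the block average tends to $g(0)$ in probability.

Compressing $F$ by the normalized indicator vectors of the blocks therefore gives the $k\times k$ matrix
\[
\frac{\sqrt{nm}}{k}\bigl[(1-g(0))I+g(0)\one\one^T+o(1)\bigr].
\]
Thus $s_k(F)\gtrsim n$. Now use \eqref{eq:PG}, which needs only $\alpha=0$, and \eqref{eq:inter}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Condition on data satisfying (F1). The neurons interact only through the residues. We first treat deterministic residues and then take a union bound.

\textbf{One neuron.} Let $Q=XX^T/\|X\|^2$ and $\tilde r_s=L\eta_s\gamma_m\|X\|^2r_s/n$. For $p,h\in\R^n$ define
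\[
\Psi_p^\pm(h)=h\mp L^{-1}Q\,(p\circ\sigma'(h)).
\]
The $j$-th column $h_j^s$ of $XW_s^T$ satisfies $h_j^{s+1}=\Psi^{a_j}_{\tilde r_s}(h_j^s)$. Since $\|Q\|=1$,
\begin{equation}\label{eq:lip}
\|\Psi_p^\pm(h)-\Psi_{p'}^\pm(h')\|\le(1+\|p\|_\infty)\|h-h'\|+\|p-p'\|.
\end{equation}

\textbf{Deterministic residues.} Fix $\mathbf p=(p_0,\dots,p_{t-1})$ and put $A(\mathbf p)=\prod_s(1+\|p_s\|_\infty)$. Let $h_j(\mathbf p)$ be the result of running the recursion from $h_j^0$ with $p_s$ in place of $\tilde r_s$. Let $F(\mathbf p)$ have columns $\sigma'(h_j(\mathbf p))$.

These columns are independent, and the law of column $j$ depends only on $a_j$. Hence
\[
\E F(\mathbf p)=\mu^+(\mathbf p)\one_+^T+\mu^-(\mathbf p)\one_-^T,\qquad\mu^\pm(\mathbf p)\in[-L,L]^n .
\]
By \eqref{eq:lip}, column $j$ is an $LA(\mathbf p)\|X\|$-Lipschitz function of the $j$-th row of $W_0$. By (F2), it is $CA(\mathbf p)n^\nu$-subgaussian after centering.

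\textbf{Union bound.} At most $(3n^3)^{nt}$ sequences of length $t$ have all entries in $n^{-2}\mathbb Z\cap[-n,n]$. Apply Lemma~\ref{lem:net} to each of them with $x=nt\log(3n^3)$. With probability at least $1-(n+1)e^{-n-m}$, all these sequences, for all $t\le n$, satisfy
\begin{equation}\label{eq:grid}
\|F(\mathbf p)-\E F(\mathbf p)\|\le CA(\mathbf p)\,n^{\nu+1/2}\sqrt{1+t\log n}.
\end{equation}

\textbf{Rounding.} If $A_t>n$, take $\mu_t^\pm=0$. The claim then follows from \eqref{eq:B} and $\|F_t\|\le L\sqrt{nm}$.

Otherwise $\|\tilde r_s\|_\infty\le n$ for $s<t$. Round each entry of $\tilde r_s$ toward zero to obtain a grid sequence $\mathbf p$. Then $A(\mathbf p)\le A_t$ and $\|p_s-\tilde r_s\|\le n^{-3/2}$. Iterating \eqref{eq:lip} gives $\|h_j^t-h_j(\mathbf p)\|\le tA_tn^{-3/2}$, and so $\|F_t-F(\mathbf p)\|_F\le CA_t$. Set $\mu_t^\pm=\mu^\pm(\mathbf p)$. The error bound now follows from \eqref{eq:grid} and \eqref{eq:B}.

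\textbf{Size of the spikes.} The recursion moves $h_j^0$ by at most $\sqrt n\sum_s\|p_s\|_\infty\le\sqrt nA_t$. For $\nu\le1/2$ we have $\E\|h_j^0\|^2=\|X\|_F^2/d\le Cn$. Thus, with $\mathbf p$ held fixed, $\E\|h_j(\mathbf p)\|^2\le Cn$.

Choose a sign shared by at least $m/2$ neurons. For any $\epsilon>0$, all but $\epsilon n$ coordinates of the corresponding $h_j(\mathbf p)$ have second moment at most $C/\epsilon$. On these coordinates Markov's inequality gives
\[
(\mu_t^\pm)_i\ge\tfrac12\min\{\sigma'(v):v^2\le2C/\epsilon\}>0 .
\]
For a small constant $\epsilon$ they carry at least half of $\|r_t\|^2$. Hence $\|r_t\circ\mu_t^\pm\|\ge c\sqrt n\|r_t\|_\infty$, and (F1) gives $\|S_t^\pm\|\ge c\rho_td^{-\alpha/2}$ for this sign. The matrices $S_t^+$ and $S_t^-$ occupy disjoint columns, so their sum has at least this norm.
\end{proof}

\subsection{Helper Results}\label{app:help}
\begin{lemma}[Operator norm]\label{lem:net}
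Let $A\in\R^{n_1\times n_2}$ have independent $\kappa$-subgaussian rows, or independent $\kappa$-subgaussian columns. For $x\ge0$, we have $\|A\|\le6\kappa\sqrt{n_1+n_2+x}$ with probability at least $1-e^{-(n_1+n_2+x)}$.
\end{lemma}
\begin{proof}
For unit vectors $u,v$, independence gives $\Pr(u^TAv>t)\le e^{-t^2/(2\kappa^2)}$. Take $1/4$-nets of the two spheres, of sizes at most $9^{n_1}$ and $9^{n_2}$. The norm is at most twice the maximum of $u^TAv$ over the nets. Use a union bound with $t=3\kappa\sqrt{n_1+n_2+x}$.
\end{proof}

\begin{lemma}[Conditional subgaussianity]\label{lem:sub}
Let $W$ be independent. Given $(z,W)$, the rows of $N$ are independent and $\kappa$-subgaussian.
\end{lemma}
\begin{proof}
Row $i$ is centered and depends only on row $i$ of $X_B$. If $\sigma$ is $\mathcal C^{1,1}$, it is an $L\|W\hat\Sigma^{1/2}\|$-Lipschitz function of a standard Gaussian vector, and (F2) applies.

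In general, $N_{ij}=\sigma'(b_jz_i+\tau_j\xi_j)-M_{ij}$ with $(\xi_j)\sim N(0,R)$. Each $N_{ij}$ is centered and lies in an interval of length $2L$. By (F3) with $p=\|R\|$ and Hoeffding's lemma,
\[
\E e^{\sum_jv_jN_{ij}}\le\prod_j\bigl(\E e^{pv_jN_{ij}}\bigr)^{1/p}\le e^{pL^2\|v\|^2/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
For $\tau>0$, the function $g_\tau$ is entire and $\sup_{t\in\R}|g_\tau^{(k)}(t)|\le L\sqrt{k!}\,\tau^{-k}$. If $\sigma$ is standard, then $|g_\tau|\le C$ on $\cS$, uniformly in $\tau$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the standard Gaussian density. The formula $g_\tau(t)=\int\sigma'(v)\tau^{-1}\varphi((v-t)/\tau)\,dv$ defines an entire function. Differentiating gives $g_\tau^{(k)}(t)=\sqrt{k!}\,\tau^{-k}\E[\sigma'(t+\tau\xi)H_k(\xi)]$, which proves the first bound.

For real $t>0$, replacing $v$ by $tv$ gives
\[
g_\tau(t)=\int_\R\sigma'(tv)\,\frac t\tau\,\varphi\Bigl(\frac{t(v-1)}{\tau}\Bigr)dv .
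\]
For standard $\sigma$, the right side is holomorphic on $|\arg t|<\pi/8$, so it equals $g_\tau$ there. Its modulus is at most
$\sup_{\cS}|\sigma'|\cdot|t|/\sqrt{\operatorname{Re}t^2}\le2^{1/4}\sup_{\cS}|\sigma'|$.
Reflection handles the other half of $\cS$.
\end{proof}

\begin{lemma}[Sampling a kernel]\label{lem:sample}
With $Y$ and $\cT$ as above,
\[
\E\sup_k\Bigl|\frac{s_k(Y)^2}{nm}-s_k(\cT)^2\Bigr|\le(n^{-1/2}+m^{-1/2})\,(\E Y_{11}^4)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $\chi_j=\chi(\theta u_j\,\cdot)$, and define $\cT_1v=m^{-1/2}\sum_jv_j\chi_j$ for $v\in\R^m$. Then $\cT_1\cT_1^*=\frac1m\sum_j\chi_j\otimes\chi_j$ is an i.i.d.\ average with mean $\cT\cT^*$. By Jensen's inequality,
\[
\E\|\cT_1\cT_1^*-\cT\cT^*\|_{HS}^2\le m^{-1}\E\|\chi_1\|_{L^2}^4\le m^{-1}\E Y_{11}^4 .
\]
Given $u$, the matrix $Y^TY/(nm)$ is an average of $n$ i.i.d.\ rank-one matrices with mean $\cT_1^*\cT_1$. In the same way, $\E\|Y^TY/(nm)-\cT_1^*\cT_1\|_F^2\le n^{-1}\E Y_{11}^4$. The operators $\cT_1\cT_1^*$ and $\cT_1^*\cT_1$ have the same nonzero eigenvalues. Apply Weyl's inequality twice.
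\end{proof}

\section{Assumption Discussion}\label{app:as}
\subsection{Activation Functions}
For ReLU, $\sigma'$ is constant on each half-line. For ELU it is $1$ on the right and $e^t$ on the left. Both are therefore standard.

The function $S(t)=(1+e^{-t})^{-1}$ has no poles in the closure of $\cS$. On each half of $\cS$ it converges exponentially fast as $|t|\to\infty$. The same is then true of $S'=S(1-S)$ and $tS'$. The derivatives of Softplus, Sigmoid, Tanh and Swish are $S(t)$, $S'(t)$, $4S'(2t)$ and $S(t)+tS'(t)$, so these activations are standard as well.

We now compute the indices $k_p$. For ReLU, $g$ is the Gaussian distribution function, so $g^{(k)}(0)\ne0$ exactly when $k=0$ or $k$ is odd. The Fourier transform of $S'$ is $\pi\omega/\sinh(\pi\omega)>0$. By Fourier inversion, all even derivatives of $S'*\varphi$ at zero are nonzero, and the odd ones vanish. The same holds for $4S'(2\,\cdot)*\varphi$. This gives the indices $0,2,4,\dots$ for Sigmoid and Tanh. For Softplus, $g(0)=1/2$ and $g'=S'*\varphi$, which gives $0,1,3,5,\dots$.

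\subsection{Residues}
Suppose that, given the inputs and the parameters, the labels are binary and independent, and each takes either value with probability bounded below. For the logistic and hinge losses $|r_i|\le1$, and one of the two labels gives $|r_i|\ge1/2$ whatever $f(x_i)$ is. The residue condition in Assumption~\ref{as:low} follows.

For the squared loss with independent Gaussian label noise of fixed variance, only the boundedness of $r$ fails. The proof of Lemma~\ref{lem:red} then gives all the lower bounds with $\sqrt m\gamma_m$ in place of $\rho$. The upper and lower estimates for $s_p(PG)$ therefore match up to the factor $\|r\|_\infty$.

\end{document}
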